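# The Optimal Trade-off between Variational Accuracy and Estimation Error in Regression with Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Takeuchi, Yoshida and Kawahara gave a variational scheme for Bayesian regression with priors built from submodular functions. Its point estimate is the MAP solution, and its error in the log partition function can exceed the dimension $p$. We determine how accurate a variational approximation can be if its mean is to remain a good estimate. Consider $n\le p$ observations, a design with unit columns and standard upper eigenvalue bounds, and $s$-sparse signals of norm at most $3p$. Suppose that an approximation has expected Kullback–Leibler divergence at most $\Delta$ from the posterior, and that its mean has estimation plus prediction risk at most $R$, where $R\ge1$. We prove that

$$(R+\Delta)(\sqrt{nR}+\Delta)\ge c\min\{sp,n^2\}$$

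for every submodular function, including one tailored to the design. Under a restricted eigenvalue condition, the Bayesian Lasso attains this trade-off up to constants whenever $sp\le n^2$, $s\log p\le R\le n$ and $\Delta\le n$. For $\sqrt{sp}\log p\le n\le p/\log p$ and large $p$, the least divergence compatible with the Lasso rate is thus $\Theta(\sqrt{sp})$, and two MAP computations achieve it. An example shows that the lower bound fails for general norms.

## 1 INTRODUCTION

Lasso, the generalized fused Lasso and the $\ell_1/\ell_\infty$ group Lasso all use penalties derived from Lovász extensions of submodular functions [1]. Takeuchi, Yoshida and Kawahara [11] treated these penalties as priors and bounded the partition function of the posterior by linearizing the penalty. The resulting approximation is a Gaussian centered at the maximum a posteriori (MAP) estimate. It is coarse, and their guarantee on the approximation ratio is at least exponential in $p$. Nevertheless, on their data sets with the most features, its center predicted considerably better than a Gibbs-sampling estimate of the posterior mean.

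These observations raise a question about any improvement of the scheme. How close to the posterior can an approximation come before its mean loses the quality of the MAP estimate?

We answer this question up to constant factors for sparse regression, under the design conditions of Section 2. Assume $sp\le n^2$ and put $R_*=(sp)^{2/3}n^{-1/3}$. For $s\log p\le R\le cR_*$, the least divergence $\mathrm{KL}(q\,\|\,\text{posterior})$ at which the mean of $q$ can have worst-case risk of order $R$ is of order

$$\Delta_*(R)=\min\Big\{\sqrt{sp},\ \frac{sp}{\sqrt{nR}}\Big\}.\tag{1}$$

The lower bound covers every submodular function and every variational family, and it allows the regularization factors to be selected from a grid after seeing the data. It also covers estimates obtained as gradients of convex upper bounds on the log partition function. The matching constructions use only the Bayesian Lasso. The main tool is a variance inequality that follows from the diagonal dominance of the Hessian of a smoothed Lovász extension.

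The closest earlier work concerns the Laplace prior. Castillo, Schmidt-Hieber and van der Vaart [4] showed that its posterior contracts suboptimally for the identity design; see also [2]. Dalalyan, Grappin and Paris [6] recovered the Lasso rate by strongly lowering the temperature of the posterior. Zhang and Gao [14] recovered it with a Gaussian variational approximation of very small variance, showing that an approximation can estimate better than its target. These works do not determine how far from the posterior one must move, which is the content of (1). Celentano and Montanari [5] proved barriers for general convex penalties, but for penalized least squares estimates.

Section 2 defines the model and our measure of accuracy. Section 3 proves the variance inequality, and Section 4 derives the lower bound. Section 5 constructs matching approximations. Section 6 separates submodular penalties from general norms, and Section 7 concludes.

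**Notation and Preliminaries** We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive constants that depend only on the design constant $K$ below and may change between occurrences.

Let $F:2^{[p]}\to\mathbb R$ be submodular with $F(\emptyset)=0$. Its Lovász extension is

$$f(w)=\int_0^\infty F(\{j:w_j>t\})\,dt+\int_{-\infty}^0\big(F(\{j:w_j>t\})-F([p])\big)\,dt .$$

This formula gives

$$f(u\vee v)+f(u\wedge v)\le f(u)+f(v),\qquad f(w+t\mathbf 1)=f(w)+tF([p]).\tag{2}$$

A *submodular penalty* is either $r=f$, or $r(w)=f(|w|)$ with $F$ nondecreasing. It is the support function of a polytope $P(r)$, which is the base polytope of $F$ in the first case and the symmetric submodular polyhedron in the second [1]. As in [11], we put $B=\max_{z\in P(r)}\|z\|$, so that $r$ is $B$-Lipschitz.

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa [9]). An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$.

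## 2 ACCURACY OF VARIATIONAL ESTIMATES

Let $p\ge3$ and $n,s\le p$. We observe $y=X\theta+\xi$ with $\xi\sim\mathcal N(0,I_n)$, and measure the error of an estimate $a$ by $L(a-\theta)$, where

$$L(v)=\|v\|^2+\|Xv\|^2 .$$

The signal class $\Theta$ consists of the $s$-sparse vectors of norm at most $3p$. For a constant $K\ge1$, consider the following conditions on $X\in\mathbb R^{n\times p}$.

- **(X1)** The columns have unit norm, $\|X\|^2\le Kp/n$, and $\|Xv\|^2\le K\|v\|^2$ for all $s$-sparse $v$.
- **(X2)** $\|v\|\le K\|Xv\|+\|v\|_1/(12\sqrt s)$ for all $v$.

The lower bound needs only (X1). The identity matrix satisfies both conditions. A Gaussian matrix with normalized columns does so with high probability once $n$ is a large multiple of $s\log p$ [10, 12]. In this normalization, the Lasso rate is $s\log p$.

The posterior of [11], with unit noise variance, is

$$\mu_y(dw)=\frac{1}{\mathcal Z}e^{-U(w)}dw,\qquad U(w)=\frac12\|y-Xw\|^2+\frac\eta2\|w\|^2+\lambda r(w).$$

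We allow all $\lambda,\eta\ge0$ with $\mathcal Z<\infty$. This means that $\eta>0$ or that $\lambda r>0$ on $\ker X\setminus\{0\}$, a condition independent of $y$. The posterior then has exponential tails, and we denote its mean by $m_y$. The *Bayesian Lasso* is the case $r=\|\cdot\|_1$, $\eta=0$.

To treat different variational schemes together, we use the Cramér transform

$$D_y(a)=\sup_{b\in\mathbb R^p}\big\{b^\top a-\log\mathbb E_{\mu_y}e^{b^\top w}\big\}.$$

**Lemma 2.1.** *Let $a\in\mathbb R^p$ and $\Lambda(b)=\log\int e^{b^\top w-U(w)}dw$.*

1. *If $a$ is the mean of a distribution $q$, then $D_y(a)\le\mathrm{KL}(q\|\mu_y)$.*
2. *If $a$ is a subgradient at $0$ of a convex function $\overline\Lambda$ with $\Lambda\le\overline\Lambda\le\Lambda+\Delta$ on $\mathbb R^p$, then $D_y(a)\le\Delta$.*
3. *Every convex $\phi:\mathbb R^p\to\mathbb R$ satisfies $\phi(a)\le D_y(a)+\log\mathbb E_{\mu_y}e^{\phi}$.*
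4. *We have $\|X(a-m_y)\|^2\le2D_y(a)$ and $\|X(m_y-m_{y'})\|\le\|y-y'\|$.*

*Proof.* Part 1 is the Donsker–Varadhan inequality for linear functions. Part 2 follows from $b^\top a\le\overline\Lambda(b)-\overline\Lambda(0)\le\Lambda(b)-\Lambda(0)+\Delta$. For part 3, use $\phi(w)\ge\phi(a)+b^\top(w-a)$ with $b\in\partial\phi(a)$.

For part 4, Prékopa's theorem shows that $\log\mathcal Z$ is concave in $y$. Its Hessian is $\mathrm{Cov}_{\mu_y}(Xw)-I$, so $\mathrm{Cov}_{\mu_y}(Xw)\preceq I$ for every $y$. This covariance is the Jacobian of $y\mapsto Xm_y$, which gives the second claim. Tilting $\mu_y$ by $e^{u^\top Xw}$ produces $\mu_{y+u}$, so $\log\mathbb E_{\mu_y}e^{u^\top X(w-m_y)}\le\|u\|^2/2$. The first claim follows by taking $b=X^\top u$ with $u=X(a-m_y)$. □

**Example Schemes** Part 1 applies to any method based on an evidence lower bound, since the gap between that bound and $\log\mathcal Z$ equals $\mathrm{KL}(q\|\mu_y)$. Part 2 applies to convex upper bounds, whose gradients serve as approximate means [13]. The bound of [11, Theorem 4.1] has this form:

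$$\overline\Lambda(b)=\frac12\log\frac{(2\pi)^p}{\det(X^\top X+\eta I)}+\max_w\{b^\top w-U(w)\}.\tag{3}$$

Its gradient at $0$ is the MAP estimate.

## 3 VARIANCE OF POSTERIORS FROM SUBMODULAR FUNCTIONS

In this section, we show that a submodular penalty cannot make the posterior very narrow in any dense direction. This is the only step that uses submodularity.

**Theorem 3.1.** *Let $X$ have unit columns and let $r$ be a submodular penalty. For every $y$ and $b$,*

$$\mathrm{Var}_{\mu_y}(b^\top w)\ge\frac{\|b\|_1^2}{\Gamma},\qquad\Gamma:=p\,(\|X\|^2+2+3\eta)+2\lambda^2B^2 .$$

The proof needs a smooth version of $r$. The Hessian structure used below is familiar from L-convex functions [8].

**Lemma 3.2.** *There are smooth functions $r_\delta$, each with bounded Hessian, such that $r_\delta\to r$ uniformly as $\delta\to0$, $\|\nabla r_\delta\|\le B$, and*

$$z^\top\nabla^2r_\delta\,z\le2\,\mathrm{tr}\,\nabla^2r_\delta\qquad\text{for all }z\in\{-1,1\}^p .$$

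*Proof.* Let $f_\delta$ be the convolution of $f$ with $\mathcal N(0,\delta^2I)$. It converges uniformly to $f$, its gradient lies in the base polytope, and its Hessian $H$ is bounded. It inherits (2), so $H$ has nonpositive off-diagonal entries and zero row sums. Hence, for every $x$,

$$x^\top Hx=\sum_{j<k}|H_{jk}|(x_j-x_k)^2\le2\sum_jH_{jj}x_j^2.\tag{4}$$

This settles the case $r=f$.

For $r(w)=f(|w|)$, put $r_\delta(w)=f_\delta(\alpha(w_1),\dots,\alpha(w_p))$ with $\alpha(t)=\sqrt{t^2+\delta^2}$. Uniform convergence and the gradient bound follow from $0\le\alpha(t)-|t|\le\delta$ and $|\alpha'|\le1$. The Hessian is

$$EHE+\mathrm{diag}\big(\alpha''(w_j)\,\partial_jf_\delta\big),\qquad E=\mathrm{diag}(\alpha'(w_j)).$$

The diagonal term is nonnegative because $F$ is nondecreasing. Applying (4) with $x=Ez$ completes the proof. □

*Proof of Theorem 3.1.* By uniform convergence, it suffices to prove the bound with $r$ replaced by $r_\delta$. Expectations below refer to the resulting posterior.

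Put $T=\lambda\,\mathbb E\,\mathrm{tr}\nabla^2r_\delta$. Integration by parts gives $\mathbb E\|\nabla U\|^2=\mathbb E\,\mathrm{tr}\nabla^2U=p(1+\eta)+T$, and also

$$T=\lambda\,\mathbb E[\nabla r_\delta^\top\nabla U]\le\tfrac12\lambda^2B^2+\tfrac12\big(p(1+\eta)+T\big).$$

Thus $T\le\lambda^2B^2+p(1+\eta)$. Choose a sign vector $z$ with $b^\top z=\|b\|_1$. By Lemma 3.2,

$$\mathbb E(z^\top\nabla U)^2=\mathbb E\,z^\top\nabla^2U\,z\le p\|X\|^2+\eta p+2T\le\Gamma .$$

One more integration by parts gives $\mathrm{Cov}(b^\top w,z^\top\nabla U)=b^\top z$. The Cauchy–Schwarz inequality now yields the claim, as in the Cramér–Rao bound. □

## 4 LOWER BOUND

We now prove the main result. Fix any partition of $[p]$ into $\lceil p/s\rceil$ blocks of size at most $s$. The hard signal is supported on a single block, so the bound also holds for group-sparse signals with known groups.

**Theorem 4.1.** *Assume (X1). For every submodular penalty $r$, there is a signal $\theta\in\Theta$, supported on one block, with the following property. For every $(\lambda,\eta)$ and $t\ge1$, with probability at least $1-4e^{-t}$, every $a\in\mathbb R^p$ satisfies*

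$$(R+\Delta)(\sqrt{nR}+\Delta)\ge c\min\{sp,n^2\},\tag{5}$$

*where $R=L(a-\theta)+t$ and $\Delta=D_y(a)$.*

The proof has two parts. An estimate with small $R$ and $\Delta$ can exist only if the penalty is weak. A weak penalty, in turn, forces every estimate with small $\Delta$ to follow the noise.

Let $v$ maximize $r$ over the unit vectors supported on one block, and put

$$\rho=3p,\qquad\theta=\rho v,\qquad\ell=\lambda r(v).$$

Since $r$ is a support function, $r(v)$ is the largest norm of the restriction of a point of $P(r)$ to a block. Therefore $\ell\ge0$ and

$$\lambda^2B^2\le\lceil p/s\rceil\,\ell^2\le2p\ell^2/s.\tag{6}$$

The first lemma uses a dilation of the posterior. An infinitesimal form of this device appears in [6].

**Lemma 4.2.** *Suppose that $\|\xi\|\le2\sqrt n$ and $\xi^\top X\theta\le\sqrt{2t}\,\|X\theta\|$. If some $a$ has $A^2:=R+\Delta\le n$, then $\ell\le14KA$ and $\eta\le11K$.*

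*Proof.* We have $1\le\sqrt t\le A\le\sqrt p$. Put $\epsilon=A/\rho\le1/3$ and

$$\begin{aligned}\phi(w)&=U(w)-U((1-\epsilon)w)\\&=\epsilon\big[(1-\tfrac\epsilon2)(\|Xw\|^2+\eta\|w\|^2)-y^\top Xw+\lambda r(w)\big].\end{aligned}$$

This function is convex, and a change of variables gives $\mathbb E_{\mu_y}e^\phi=(1-\epsilon)^{-p}\le e^{2p\epsilon}$. Lemma 2.1(3) therefore yields

$$\lambda r(a)+\frac\eta2\|a\|^2\le\frac\Delta\epsilon+2p+(y-Xa)^\top Xa+\frac\epsilon2\|Xa\|^2.\tag{7}$$

Write $x=X(a-\theta)$, so that $\|x\|\le A$. Since $\|X\theta\|\le\sqrt K\rho$,

$$(y-Xa)^\top Xa=(\xi-x)^\top X\theta+\xi^\top x-\|x\|^2\le(\sqrt2+1)\sqrt KA\rho+n .$$

Moreover, $\Delta/\epsilon\le A\rho$, $2p+n\le A\rho$ and $\|Xa\|\le2\sqrt K\rho$. The right side of (7) is thus at most $7KA\rho$.

On the left side, (6) gives

$$\lambda r(a)\ge\ell\rho-\lambda BA\ge\ell\rho-\sqrt2\,p\,\ell\ge\ell\rho/2 ,$$

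and $\|a\|\ge2\rho/3$. Hence $\ell\le14KA$ and $\eta\le\frac{63}2K\epsilon\le11K$. □

Let $\beta=X(m_{X\theta}-\theta)$ be the bias of the fitted values on noiseless data. This vector is deterministic.

**Lemma 4.3.** *For every $\xi$ and $a$,*

$$\xi^\top X(a-\theta)+D_y(a)\ge\xi^\top\beta+\frac{\|X^\top\xi\|_1^2}{2\Gamma}.$$

*Proof.* Put $G(\tau)=\log\mathbb E_{\mu_{X\theta}}e^{\tau\xi^\top X(w-\theta)}$. Then $G(0)=0$ and $G'(0)=\xi^\top\beta$. Also, $G''(\tau)$ is the variance of $\xi^\top Xw$ under $\mu_{X\theta+\tau\xi}$. Theorem 3.1 gives

$$G(1)\ge\xi^\top\beta+\|X^\top\xi\|_1^2/(2\Gamma).$$

For $\phi(w)=-\xi^\top X(w-\theta)$, we have $\log\mathbb E_{\mu_y}e^\phi=-G(1)$. Apply Lemma 2.1(3). □

*Proof of Theorem 4.1.* If $R+\Delta\ge n/(23K)$, then both factors in (5) are at least $n/(23K)$, because $\sqrt{nR}\ge\min\{R,n\}$. We may therefore assume $t\le n/(23K)$ and consider only those $a$ with $A^2=R+\Delta\le n$.

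Consider the four events

$$\|\xi\|\le2\sqrt n,\quad\|X^\top\xi\|_1\ge\frac p2,\quad\xi^\top X\theta\le\sqrt{2t}\,\|X\theta\|,\quad\xi^\top\beta\ge-\sqrt{2t}\,\|\beta\| .$$

Each fails with probability at most $e^{-t}$. For the second, note that $\|X^\top\xi\|_1$ has mean $p\sqrt{2/\pi}$ and Lipschitz constant at most $p\sqrt{K/n}$, so the failure probability is at most $e^{-n/(23K)}$. Assume that all four events hold.

Lemma 4.2 and (6) give $\Gamma\le C(p^2/n+pA^2/s)$. Lemma 2.1(4) gives

$$\|\beta\|\le\|\xi\|+\sqrt{2\Delta}+\sqrt R\le4\sqrt n .$$

Since $t\le R$, Lemma 4.3 now implies

$$8\sqrt{nR}+\Delta\ge\frac{p^2}{8\Gamma}\ge c\min\Big\{n,\frac{sp}{A^2}\Big\}.$$

If the minimum is $sp/A^2$, then (5) follows. Otherwise $cn\le\sqrt{nR}+\Delta\le2A\sqrt n$, so both factors in (5) are at least a constant multiple of $n$. □

The signal does not depend on $(\lambda,\eta)$. Consequently, the bound survives tuning on a grid, as done in [11].

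**Corollary 4.4.** *Assume (X1). Fix a submodular penalty and $N$ pairs $(\lambda,\eta)$. Consider a procedure that selects one pair after seeing $y$ and outputs an estimate $a$. Suppose that, for all $\theta\in\Theta$,*

$$\mathbb E\,L(a-\theta)\le R\qquad\text{and}\qquad\mathbb E\,D_y(a)\le\Delta ,$$

*where $D_y$ refers to the selected pair and $R\ge1+\log N$. Then (5) holds. If also $sp\le n^2$ and $R\le c'R_*$ for a small constant $c'=c'(K)>0$, then $\Delta\ge c\,\Delta_*(R)$.*

*Proof.* Take $t=3+\log N$. The conclusion of Theorem 4.1 holds for all $N$ pairs with probability greater than $3/4$. By Markov's inequality, $L(a-\theta)+t\le7R$ and $D_y(a)\le4\Delta$ hold together with probability at least $1/2$. These events intersect, which proves (5).

For the last claim, note that $R_*\le n$. If $\Delta\le R$, then the left side of (5) is at most $4\sqrt n\,R^{3/2}\le4c'^{3/2}sp$, which is impossible for small $c'$. Hence $\Delta>R$, and (5) gives $\Delta(\sqrt{nR}+\Delta)\ge c\,sp$. □

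## 5 MATCHING APPROXIMATIONS

Throughout this section, $\mu_y$ is the Bayesian Lasso posterior. We write $\hat w$ for a Lasso solution with regularization factor $\lambda_0=\sqrt{160\log p}$.

### 5.1 GENERAL CASE

**Theorem 5.1.** *Assume (X1) and (X2). Let $s\log p\le R\le n$ and $0\le\Delta\le n$ satisfy*

$$(R+\Delta)(\sqrt{nR}+\Delta)\ge sp .$$

*Put $\lambda^2=C_0(R+\Delta)/s$ for a large constant $C_0=C_0(K)$. There is a data-dependent translate $q$ of $\mu_y$ whose mean $a$ satisfies, for every $s$-sparse $\theta$,*

$$\mathbb E\,L(a-\theta)\le CR\qquad\text{and}\qquad\mathbb E\,\mathrm{KL}(q\|\mu_y)\le C\Delta .$$

When $sp\le n^2$, the choice $\Delta=\Delta_*(R)$ is admissible. Together with Corollary 4.4, this proves (1).

We split the posterior mean into a part that behaves like a Lasso solution and a small dense part. The two parts can then be corrected separately.

**Lemma 5.2.** *Let $X$ have unit columns and let $\lambda^2\ge160$. Put $m=m_y$ and $g=X^\top(y-Xm)$. There is an absolute constant $C_1$ such that, for each $j$, we have $|g_j|\le\lambda$, the marginal density of $w_j$ is at most $C_1\lambda$, and*

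$$|m_j|\le\frac{C_1(|g_j|+1)}{\lambda^2}\qquad\text{or}\qquad g_jm_j\ge\frac\lambda2|m_j| .\tag{8}$$

*Proof.* All constants in this proof are absolute. The identity $\mathbb E\,\partial_jU=0$ gives $g_j=\lambda\,\mathbb E\,\mathrm{sign}(w_j)$, so $|g_j|\le\lambda$.

Write the marginal density as $\pi(t)\propto e^{-\lambda|t|-\chi(t)}$. The function $\chi$ is convex by Prékopa's theorem. The function $t^2/2-\chi(t)$ is the logarithm of a Laplace transform, so $0\le\chi''\le1$. With $h=-\chi'(0)$, we obtain

$$\pi(t)=\pi(0)\,e^{-\lambda|t|+ht-\omega(t)},\qquad0\le\omega(t)\le t^2/2,\quad|\omega'(t)|\le|t| .$$

Integrating $\pi'$ gives $g_j=h-\mathbb E\,\omega'(w_j)$. At the mode $t_0$ we have $|\chi'(t_0)|\le\lambda$, so $\pi(t_0+u)\ge\pi(t_0)e^{-2\lambda|u|-u^2/2}$. Integrating over $u$ gives $\pi\le C\lambda$.

By reflection, assume $h\ge0$. If $h\le3\lambda/4$, then $\pi(\pm t)\le C\lambda e^{-\lambda t/4}$ for $t\ge0$. Hence $|h-g_j|\le\mathbb E|w_j|\le C/\lambda$, and

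$$|m_j|\le\int_0^\infty t\,|\pi(t)-\pi(-t)|\,dt\le C\lambda\int_0^\infty te^{-\lambda t/4}\Big(2ht+\frac{t^2}2\Big)dt\le\frac{C(h+1)}{\lambda^2}.$$

This gives the first alternative.

If $h>3\lambda/4$, put $k=\lambda/4$, so that $k^2\ge10$. For $t\ge0$, we have $\pi(t)\ge\pi(0)e^{-kt}(1-t^2/2)$ and $\pi(-t)\le\pi(0)e^{-7kt}$. Integration yields

$$\Pr(w_j>0)\ge\frac{0.9\,\pi(0)}k,\qquad\Pr(w_j<0)\le\frac{\pi(0)}{7k},\qquad m_j\ge\frac{\pi(0)}{k^2}\Big(0.7-\frac1{49}\Big).$$

Thus $g_j\ge\lambda/2$ and $m_j>0$, which gives the second alternative. □

The next lemma adapts the usual Lasso argument [3] to these approximate optimality conditions.

**Lemma 5.3.** *Assume (X1) and (X2), and let $\theta$ be $s$-sparse. Let $\lambda^2\ge160\log p$, and let $\gamma\ge0$ satisfy $\gamma\|X\|^2\le1/4$ and $\gamma^2p\|X\|^2\le s\lambda^2$. Suppose that $x,z$ are functions of $y$ such that $g=X^\top(y-Xx-Xz)$ satisfies*

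$$|g_j|\le\lambda,\qquad g_jx_j\ge\tfrac\lambda2|x_j|,\qquad|z_j|\le\gamma(|g_j|+1)$$

*for all $j$. Then*

$$\mathbb E\big[L(x-\theta)+\lambda\|x-\theta\|_1\big]\le Cs\lambda^2,\qquad\mathbb E\|g\|^2\le Cp\,(1+s\lambda^2/n).$$

*Proof.* Put $u=x-\theta$ and $W=\sqrt p+\|g\|$. Then $\|z\|\le\gamma W$ and $g=X^\top\xi-X^\top X(u+z)$. It follows that

$$W\le\tfrac43\big(\sqrt p+\|X^\top\xi\|+\|X\|\,\|Xu\|\big).\tag{9}$$

Consequently $\|Xz\|\le T_1+\frac13\|Xu\|$, where $T_1=\frac43\gamma\|X\|(\sqrt p+\|X^\top\xi\|)$. Let $T_2=\|\xi\|$ if $\|X^\top\xi\|_\infty>\lambda/4$, and $T_2=0$ otherwise. With $S$ the support of $\theta$, we have

$$\xi^\top Xu\le\tfrac\lambda4\|u\|_1+T_2\|Xu\|,$$

$$-g^\top u\le\tfrac32\lambda\|u_S\|_1-\tfrac\lambda2\|u\|_1\le\tfrac32K\lambda\sqrt s\,\|Xu\|-\tfrac38\lambda\|u\|_1 ,$$

where the last step uses (X2). Insert these bounds into $\|Xu\|^2=\xi^\top Xu-g^\top u-(Xz)^\top Xu$. We get

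$$\tfrac23\|Xu\|^2+\tfrac\lambda8\|u\|_1\le T\|Xu\|,\qquad T=\tfrac32K\lambda\sqrt s+T_1+T_2 .$$

Hence $\|Xu\|\le\frac32T$ and $\lambda\|u\|_1\le3T^2$. By (X2), $\|u\|\le\frac32KT+T^2/(4\lambda\sqrt s)$.

Finally, $\mathbb E\|X^\top\xi\|^4\le3p^2$ gives $\mathbb ET_1^4\le C(s\lambda^2)^2$, and

$$\mathbb ET_2^4\le\big(\mathbb E\|\xi\|^8\cdot2pe^{-\lambda^2/32}\big)^{1/2}\le C .$$

Thus $\mathbb ET^4\le C(s\lambda^2)^2$, which proves the first claim. The second follows from (9). □

A Lasso solution satisfies the hypotheses with $\gamma=0$ and $z=0$. In particular, for $\lambda\ge\lambda_0$,

$$\mathbb E\,L(\hat w-\theta)\le Cs\log p,\qquad\lambda\,\mathbb E\|\hat w-\theta\|_1\le Cs\lambda^2.\tag{10}$$

*Proof of Theorem 5.1.* Write $m_y=x+z$, where $z$ retains the coordinates satisfying the first alternative of (8) and $x$ retains the others. Put $\gamma=C_1/\lambda^2$ and $Q=\sqrt{nR}+\Delta$. The assumptions give

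$$\gamma p\le C_1Q/C_0,\qquad Q\le2n,\qquad Q^2/n\le2(R+\Delta).$$

For large $C_0$, Lemma 5.3 therefore applies. Since $s\lambda^2\le2C_0n$, it gives $\mathbb E\|z\|^2\le C\gamma^2p$. Altogether,

$$\mathbb E\big[L(x-\theta)+\lambda\|x-\theta\|_1\big]\le C(R+\Delta),\quad\mathbb E\,L(z)\le\frac{CQ^2}n,\quad\lambda^2\,\mathbb E\|z\|^2\le CQ.\tag{11}$$

Let $q$ be the translate of $\mu_y$ by a vector $d$. Translation preserves entropy and $\mathbb E_{\mu_y}\nabla U=0$, so

$$\mathrm{KL}(q\|\mu_y)=\tfrac12\|Xd\|^2+\lambda\sum_j\mathbb E_{\mu_y}\big[|w_j+d_j|-|w_j|-d_j\,\mathrm{sign}(w_j)\big].$$

The bracket lies in $[0,2|d_j|]$ and vanishes unless $|w_j|\le|d_j|$. By Lemma 5.2, its expectation is at most $C\min\{|d_j|,\lambda d_j^2\}$. Since $\|X\|^2\le1/(4\gamma)\le C\lambda^2$, every decomposition $d=d'+d''$ gives

$$\mathrm{KL}(q\|\mu_y)\le C\big(\|Xd'\|^2+\lambda\|d'\|_1+\lambda^2\|d''\|^2\big).\tag{12}$$

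We choose $d$ as follows and apply (10)–(12).

- If $\Delta\le R$, take $d=0$. The divergence is zero. Since $Q^2/n\le4R$, the risk is at most $CR$.
- If $R<\Delta\le\sqrt{nR}$, take $d'=\hat w-x$ and $d''=0$. The mean is $\hat w+z$, and again $Q^2/n\le4R$, so the risk is at most $CR$. The expected divergence is at most $C(R+\Delta)\le C\Delta$.
- If $\Delta>\sqrt{nR}$, take $d'=\hat w-x$ and $d''=-z$. The mean is $\hat w$, and the expected divergence is at most $C(R+\Delta+Q)\le C\Delta$. □

### 5.2 A COMPUTABLE SPECIAL CASE

The preceding construction uses the exact posterior. At the Lasso rate, and when $n\ge\sqrt{sp}\log p$, an explicit product distribution suffices. It comes with two-sided bounds on $\mathcal Z$.

Let $\lambda^2=160\sqrt{p/s}$, let $w^*$ minimize $U$, and put $g=X^\top(y-Xw^*)$ and $\kappa=1-p^{-2}$. Define

$$\begin{aligned}q(w)&=\prod_j\tfrac\lambda2e^{-\lambda|w_j-\hat w_j|},\\\log\mathcal Z^-&=p\log\tfrac2\lambda-U(\hat w)-p/\lambda^2,\\\log\mathcal Z^+&=p\log\tfrac2\lambda-\kappa U(w^*)-\sum_j\log\big(1-\kappa^2g_j^2/\lambda^2\big).\end{aligned}$$

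These require only the two MAP solutions $\hat w$ and $w^*$. The upper bound linearizes the likelihood, whereas (3) linearizes the penalty. Its logarithmic barrier also appears in Michoel's saddle-point approximation [7].

**Theorem 5.4.** *Assume (X1), (X2) and $n\ge\sqrt{sp}\log p$. For every $y$, we have $\mathcal Z^-\le\mathcal Z\le\mathcal Z^+$ and $\mathrm{KL}(q\|\mu_y)\le\log(\mathcal Z^+/\mathcal Z^-)$. For every $\theta\in\Theta$, the mean of $q$ has risk at most $Cs\log p$, and*

$$\mathbb E\log(\mathcal Z^+/\mathcal Z^-)\le C\sqrt{sp}.$$

*Proof.* The entropy of $q$ is $p+p\log(2/\lambda)$, and $\mathbb E_qU\le U(\hat w)+p/\lambda^2+p$. Hence $\log\mathcal Z^-\le\log\mathcal Z-\mathrm{KL}(q\|\mu_y)$.

Let $\hat\xi=y-Xw^*$. Optimality of $w^*$ gives $\|g\|_\infty\le\lambda$ and $\hat\xi^\top y-\frac12\|\hat\xi\|^2=U(w^*)$. Therefore

$$\tfrac12\|y-Xw\|^2\ge\kappa\hat\xi^\top(y-Xw)-\tfrac{\kappa^2}2\|\hat\xi\|^2\ge\kappa U(w^*)-\kappa g^\top w .$$

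Integrating coordinate by coordinate gives $\mathcal Z\le\mathcal Z^+$.

The assumption on $n$ implies $\lambda\ge\lambda_0$ and $s\lambda^2\le160n$. The risk bound is (10). Put $d=\hat w-w^*$ and $J=\{j:|g_j|>\lambda/2\}$. Since $U(\hat w)-U(w^*)\le\frac12\|Xd\|^2+2\lambda\|d\|_1$ and $U(w^*)\le\|y\|^2/2$,

$$\log\frac{\mathcal Z^+}{\mathcal Z^-}\le\frac12\|Xd\|^2+2\lambda\|d\|_1+\frac{\|y\|^2}{2p^2}+\frac{p+2\|g\|^2}{\lambda^2}+2|J|\log p .$$

By Lemma 5.3 and (10), the first four terms have total expectation at most $C(s\lambda^2+1+p/\lambda^2)\le C\sqrt{sp}$. For the last term, $g=X^\top\xi-X^\top X(w^*-\theta)$ gives

$$\mathbb E|J|\le2pe^{-\lambda^2/32}+\frac{16\|X\|^2}{\lambda^2}\,\mathbb E\|X(w^*-\theta)\|^2\le\frac{Csp}n\le\frac{C\sqrt{sp}}{\log p}.\qquad\square$$

Suppose also that $n\le p/\log p$. For $R$ a constant multiple of $s\log p$, we then have $R/R_*\to0$ as $p\to\infty$, and $\Delta_*(R)=\Theta(\sqrt{sp})$. By Corollary 4.4, the divergence in Theorem 5.4 is optimal up to a constant for large $p$.

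For comparison, let $\overline{\mathcal Z}=e^{\overline\Lambda(0)}$ be the bound (3) for the same posterior. Hadamard's inequality gives $\log\overline{\mathcal Z}\ge\frac p2\log(2\pi)-U(w^*)$. Thus $\log(\overline{\mathcal Z}/\mathcal Z^-)\ge p\log\lambda$, and

$$\mathbb E\log(\overline{\mathcal Z}/\mathcal Z)\ge p\log\lambda-C\sqrt{sp}.$$

This holds even for $X=I$, where $\overline{\mathcal Z}$ is finite at $\eta=0$.

## 6 SEPARATION FROM GENERAL NORMS

The penalty in Theorem 4.1 may depend on the design. We show that general norms with the same freedom can do polynomially better.

**Theorem 6.1.** *Let $n\ge3$, $p=n(n-1)$ and $s=1$. There is a design satisfying (X1) with $K=1$ for which the following hold.*

1. *With any submodular penalty, every procedure as in Corollary 4.4 has $R+\Delta\ge cn$.*
2. *With a suitable norm as the penalty, some approximation has expected divergence at most $C\sqrt n$ and a mean with risk at most $C\log n$, for all $\theta\in\Theta$.*

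*Proof.* Let the columns of $X$ be $(e_i\pm e_k)/\sqrt2$ for $1\le i<k\le n$. Then $XX^\top=(p/n)I$, so (X1) holds. Part 1 follows from Corollary 4.4.

For part 2, let $\Pi$ be the orthogonal projection onto $\ker X$. Take $\eta=0$ and

$$r(w)=\|Xw\|_1+\frac{\|\Pi w\|}{\lambda p}.$$

Under the posterior, $Xw$ and $\Pi w$ are independent, and $\Pi w$ has mean zero. The law of $Xw$ is the Bayesian Lasso posterior for the design $I_n$, whose true signal $X\theta$ is 2-sparse. Apply Theorem 5.1 to that problem with $R=2\log n$ and $\Delta=\sqrt{2n}$. This fixes $\lambda$ and gives an approximation $q_0$ with expected divergence at most $C\sqrt n$. Its mean $\hat u$ satisfies $\mathbb E\|\hat u-X\theta\|^2\le C\log n$.

Let $\tilde w$ minimize $\|\hat u-Xw\|$ over 1-sparse $w$, and put $a=\tilde w+X^+(\hat u-X\tilde w)$, where $X^+$ is the pseudoinverse. Distinct columns have inner product at most $1/2$ in absolute value, so

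$$\|\tilde w-\theta\|^2\le2\|X(\tilde w-\theta)\|^2\le8\|\hat u-X\theta\|^2 .$$

Since $Xa=\hat u$ and $\|X^+\|\le1$, we obtain $\mathbb E\,L(a-\theta)\le C\log n$.

Define $q$ by drawing $Xw$ from $q_0$ and, independently, $\Pi w$ from its posterior law translated by $\Pi a$. The mean of $q$ is $a$. The translation adds at most $\|a\|/p$ to the divergence, and $\mathbb E\|a\|/p\le C$. □

## 7 CONCLUSIONS

We have determined, up to constants and in the range of Theorem 5.1, the trade-off between the accuracy of a variational approximation and the risk of its mean under priors from submodular functions. For $\sqrt{sp}\log p\le n\le p/\log p$, the divergence can be brought down to order $\sqrt{sp}$ while keeping the Lasso rate, and no choice of submodular function or variational family goes further.

The lower bound constrains the estimate attached to an approximation, and does not prevent accurate computation of the number $\mathcal Z$ itself. It concerns the divergence $\mathrm{KL}(q\|\mu_y)$, and it covers upper bounds only when their guarantee holds under all linear tilts. Its hard signal has norm $3p$, and the matching constructions use knowledge of $s$. Whether the same trade-off holds for much weaker signals, or after integrating $\lambda$ against a hyperprior, remains open.
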